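# Learning Gaussian Graphical Models under Total Positivity from Two Observations per Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structure learning in a Gaussian graphical model whose precision matrix is replaced after every batch of $M$ observations. The replacement is arbitrary and may depend on the past. Only the graph and a lower bound $\kappa$ on its edge strengths persist, and no bounds on variances or eigenvalues are assumed. We show that under multivariate total positivity of order 2 (MTP$_2$), graphs on $p$ nodes with any fixed maximum degree $d\ge2$ can be recovered from $O(\log p)$ batches if and only if $M\ge2$. Without MTP$_2$, no number of batches suffices when $M<d$, even if every edge keeps its sign. Under MTP$_2$, the sample complexity for pairs is $\kappa^{-\Theta(d)}\log p$, while triples attain the i.i.d. rate $\kappa^{-2}\log p$ up to a power of $\log(1/\kappa)$. Both rates are achieved by a sign-based algorithm without tuning parameters. With batches of four, the graph can be found in time nearly quadratic in $p$.

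## 1 Introduction

Gaussian graphical models summarize the conditional dependences among many variables by a graph. In fields such as finance, the graph may be stable even though volatilities and correlations move constantly. Pooling such data creates false edges. For example, take a path $i-k-j$ with unit variances, whose two correlations equal a varying number $r$. The pooled correlation of $i$ and $j$ is $\mathbb E r^2$, while conditional independence would require $(\mathbb Er)^2$.

This paper asks how many *identically distributed* observations are needed to learn a graph. The data arrive in $n$ batches of size $M$, each with its own unknown precision matrix. We seek the smallest $M$ for which the common graph can be recovered, uniformly over these matrices.

Our starting point is the work of Wang, Roy and Uhler (2020). They showed that an MTP$_2$ graph can be learned from i.i.d. data without tuning, using only the signs of partial correlations computed on batches. Signs are natural statistics when parameters vary, since under MTP$_2$ the contributions of different batches cannot cancel. However, an empirical partial correlation given $d$ variables is undefined unless the batch has more than $d$ observations.

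There is a reason to hope for smaller batches. Under MTP$_2$, the maximum likelihood estimator (MLE) exists with two observations in every dimension (Slawski and Hein, 2015; Lauritzen et al., 2019). This has no counterpart in i.i.d. structure learning, where for fixed $d$ the sample complexity has order $\kappa^{-2}\log p$ with or without MTP$_2$. We show that a counterpart appears once the parameters may change.

Our contributions are as follows:

1. We prove that under MTP$_2$, two observations per distribution are necessary and sufficient for structure recovery, for every degree $d\ge 2$. Without MTP$_2$, at least $d$ are necessary.
2. We prove that pairs require $\kappa^{-\Theta(d)}\log p$ samples, and that a third observation lowers this to $\kappa^{-2+o(1)}\log p$. The algorithm knows neither $d$ nor $\kappa$.
3. We show that with a fourth observation, $O_\kappa(p^2)$ tests can replace the search over all conditioning sets.

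## 2 Preliminaries and Related Work

**Gaussian graphical models:** Let $X\sim\mathcal N(0,\Sigma)$ on $[p]$, where $p\ge3$, and let $\Theta=\Sigma^{-1}$. For distinct $i,j$ and $S\subseteq[p]\setminus\{i,j\}$, we always write
$$\ell=|S|,\qquad A=S\cup\{i,j\},\qquad q=\ell+2,\qquad \Omega=(\Sigma_A)^{-1}.$$
The partial correlation is $\rho_{ij\mid S}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. We write $\rho_{ij}$ when $A=[p]$. If $\Theta$ is supported on a graph $G$ and $(i,j)\notin G$, then $\rho_{ij\mid S}=0$ whenever $S$ contains the neighborhood $\mathrm{adj}_i(G)$. A centered Gaussian pair with correlation $\rho$ satisfies $\mathbb E\,\mathrm{sign}(X_1X_2)=\frac2\pi\arcsin\rho$.

**MTP$_2$ distributions:** The distribution is MTP$_2$ exactly when $\Theta$ is an M-matrix, that is, positive definite with nonpositive off-diagonal entries. In that case $\Sigma$ has nonnegative entries and every $\Omega$ is an M-matrix (Karlin and Rinott, 1983). Moreover (Wang et al., 2020, Lemma D.1),
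$$\Omega_{aa}\le\Theta_{aa},\qquad \rho_{ij\mid S}\ge\rho_{ij}\ge0. \tag{1}$$
For an M-matrix $K$, the vector $u=K^{-1}\mathbf 1$ is positive. Expanding the squares verifies the standard decomposition (see Boman et al., 2005)
$$x^TKx=\sum_a\frac{x_a^2}{u_a}+\sum_{a<b}|K_{ab}|u_au_b\Big(\frac{x_a}{u_a}-\frac{x_b}{u_b}\Big)^2. \tag{2}$$
Suppose that $K=\Theta$ has unit diagonal and $\rho_{ab}\ge\kappa$. Then $\Theta u=\mathbf 1$ gives $u_a\ge\kappa u_b$. Keeping only the term $(a,b)$ in (2) yields
$$|x_b|\le\kappa^{-1}\big(|x_a|+\sqrt{x^T\Theta x}\big). \tag{3}$$
Since $\mathrm{Var}(X_b\mid X_a)=\max\{x_b^2:x_a=0,\ x^T\Theta x\le1\}$, this recovers the bound $\mathrm{Var}(X_b\mid X_a)\le\kappa^{-2}$ of Kelner et al. (2020).

**Learning from i.i.d. data:** The guarantee of Wang et al. (2020) assumes bounded degree, eigenvalue bounds, and edge strength of order $\sqrt{(\log p)/N^{3/4}}$ at sample size $N$. Without eigenvalue bounds, Misra et al. (2020) recover general graphs from $O(d\kappa^{-2}\log p)$ samples. Under MTP$_2$, Kelner et al. (2020) use $O(\kappa^{-2}\log p)$ samples with exhaustive search, or $O(d\kappa^{-2}\log(1/\kappa)\log p)$ with a greedy method. Order $\kappa^{-2}\log p$ is necessary, also under MTP$_2$ (Wang, Wainwright and Ramchandran, 2010; Kelner et al., 2020).

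**Learning from heterogeneous data:** The closest work is by Tran, Abramenko and Jung (2020), who recover a common graph from independent blocks of i.i.d. Gaussian observations. They allow arbitrary signs, but require block length greater than $3d$ and known bounds on the eigenvalues, degree and edge strength. Zhang et al. (2021) allow few observations per task, for random perturbations of one precision matrix that satisfies an incoherence condition. Other approaches assume smooth variation (Zhou et al., 2010) or a finite mixture of discrete models (Anandkumar et al., 2012). To our knowledge, no published guarantee covers batches smaller than the degree with unrestricted eigenvalues.

## 3 Algorithm and Consistency Guarantees

We observe matrices $X^{(1)},\dots,X^{(n)}\in\mathbb R^{M\times p}$ adapted to a filtration $(\mathcal F_t)$. The precision matrix $\Theta^{(t)}$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the rows of $X^{(t)}$ are i.i.d. $\mathcal N(0,(\Theta^{(t)})^{-1})$. For an error probability $\alpha\in(0,1)$, put $\nu=n/\log(p/\alpha)$ and assume $\nu\ge e$.

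Each test averages a statistic $F=F_{ij\mid S}$ over the batches. We define two such statistics, omitting the index $t$.

**The kernel statistic ($M=3$):** Restrict the batch to the columns in $A$. Let $Z$ be its first two rows and $Y$ its last row. Put $W=Z^TZ$ and
$$\Gamma^{-1}=\underset{K\text{ an M-matrix}}{\arg\min}\ \{-\log\det K+\mathrm{tr}(KW)\}. \tag{4}$$
Thus $\Gamma/2$ is the MTP$_2$ MLE of $\Sigma_A$ from two observations. Define
$$U=\Gamma_S^{-1/2}Y_S,\qquad R_a=Y_a-\Gamma_{aS}\Gamma_S^{-1}Y_S\quad(a=i,j).$$
With $T=2\log\nu$, the statistic is
$$F=\mathrm{sign}(R_iR_j)\,k_T(U),\qquad k_T(x)=\prod_{m=1}^\ell\frac{\sin(Tx_m)}{\pi x_m}.$$
Its threshold is $\tau_\ell=3\varepsilon_\ell$, where
$$\beta_\ell=(6q)^q,\qquad \varepsilon_\ell=\sqrt{(\ell+4)\beta_\ell T^\ell/\nu}.$$
When $\ell=0$, the statistic is just $\mathrm{sign}(Y_iY_j)$, and we use it for $M=2$ as well.

**The cone statistic ($M=2$, $\ell\ge1$):** View each column $X_a$ as a vector in the plane, with length $r_a$. Let $o$ be the smallest index in $S$. Rotate the plane so that $X_o$ lies on the positive first axis, and write $X_a=(Z_a,Y_a)$ and $y_a=|Y_a|/r_a$. With $h=\nu^{-1/(18\ell)}$, define the event
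$$E=\{y_k\le h\min(y_i,y_j)\text{ for all }k\in S\}.$$
The statistic is
$$F=\big(\mathrm{sign}(Y_iY_j)-\gamma_\ell\big)\mathbf 1_E,\qquad \gamma_\ell=32q(q+1)h^2.$$
Its threshold is $\tau_\ell=-\sqrt{2(\ell+4)/\nu}$.

> **Algorithm 1: Structure learning from pairs or triples**
>
> **Input:** $n$ batches of size $M\in\{2,3\}$ and an error probability $\alpha$.
> **Output:** A graph $\hat G$.
>
> 1. Let $\hat G$ be the complete graph and let $\ell=0$.
> 2. If no node has more than $\ell$ neighbors in $\hat G$, stop.
> 3. For each ordered pair $(i,j)$ adjacent in $\hat G$, and each $S\subseteq\mathrm{adj}_i(\hat G)\setminus\{j\}$ of size $\ell$, compute the average $\bar F$ of $F_{ij\mid S}$ over the batches. Delete $i-j$ if $\bar F<\tau_\ell$.
> 4. Increase $\ell$ by one and return to Step 2.

The outer loop is that of the PC algorithm (Spirtes et al., 2000). Both statistics rest on one observation. Given $Y_S=0$, the sign of $Y_iY_j$ is a fair coin if $S$ separates $i$ and $j$, and is positively biased if they are adjacent. This holds for all MTP$_2$ parameter values.

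The difficulty is to decide when $Y_S$ is close enough to zero, because the scales are unknown and $\Sigma_S$ may be nearly singular. Total positivity lets two observations make this decision.

**Condition 3.1.** Every $\Theta^{(t)}$ is an M-matrix supported on a fixed graph $G$ with maximum degree at most $d$, where $d\ge1$.

**Condition 3.2.** There is $\kappa\in(0,1)$ such that $\rho^{(t)}_{ij}\ge\kappa$ for all $t$ and all $(i,j)\in G$.

**Theorem 3.3.** *There is an absolute constant $C$ such that, under Conditions 3.1 and 3.2, Algorithm 1 returns $G$ with probability at least $1-\alpha$ in each of the following cases:*

*(a) $M=2$ and $n\ge(Cd^2/\kappa)^{9d}\log(p/\alpha)$;*

*(b) $M=3$ and $n\ge(2d)^{Cd}\,\kappa^{-2}\log^d(e/\kappa)\,\log(p/\alpha)$.*

**Remark 3.1.** I.i.d. data are a special case, so for fixed $d$ the bound in (b) is optimal up to the factor $\log^d(e/\kappa)$. The proof of (b) only uses $n^{-1}\sum_t\rho^{(t)}_{ij}\ge\kappa$. An edge may therefore be absent from most batches.

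**Remark 3.2.** Each batch may also have its own unknown mean, at the cost of one more observation. Orthonormal contrasts turn $M+1$ observations into $M$ centered i.i.d. observations.

Algorithm 1 may perform order $p^{d+2}$ tests. Slightly larger batches avoid this.

**Theorem 3.4.** *Let $M=4$ and let $\kappa$ be known. There are a constant $C(\kappa)$ and an algorithm that, under Conditions 3.1 and 3.2, returns $G$ with probability at least $1-\alpha$ when $n\ge C(\kappa)\log(p/\alpha)$. It computes at most $C(\kappa)p^2$ averages over the batches, each involving at most $C(\kappa)$ variables.*

**Proof of Theorem 3.3:** We use three lemmas about a single batch from an arbitrary centered MTP$_2$ Gaussian distribution. They are proved in the appendices, as is Theorem 3.4. The first lemma says that the MLE from two observations is spectrally comparable to the truth at every condition number.

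**Lemma 3.5.** *Let $Q=\mathrm{tr}(\Omega W)\sim\chi^2_{2q}$. Almost surely, (4) has a unique solution and $\Gamma\preceq Q\,\Sigma_A$. With probability at least $1/2$, also $\Sigma_A\preceq6q^5\,\Gamma$.*

**Lemma 3.6.** *The kernel statistic satisfies $|F|\le T^\ell$ and $\mathbb EF^2\le\beta_\ell T^\ell$. For some $w\ge\frac12(12\pi q^5)^{-\ell/2}$ depending on $\Sigma_A$,*
$$\Big|\mathbb EF-\frac{2w}{\pi}\arcsin\rho_{ij\mid S}\Big|\le\beta_\ell e^{-T/2}.$$

**Lemma 3.7.** *In the setting of the cone statistic, let $h\le1/2$ and $\mu=\mathbb E[\mathrm{sign}(Y_iY_j)\mathbf 1_E]$.*

*(a) Always, $\mu\ge\rho_{ij\mid S}\Pr(E)/30$.*

*(b) If $\rho_{ij\mid S}=0$, then $\mu\le16q(q+1)h^2\Pr(E)$.*

*(c) If $S=\mathrm{adj}_i(G)$ and $\rho_{ik}\ge\kappa$ for all $k\in S$, then $\Pr(E)\ge\frac16\big(h\kappa^4/(8000\ell^3)\big)^{\ell-1}$.*

*Proof of Theorem 3.3.* We first record what the sample size conditions give. For every level $\ell\le d$ that uses the kernel statistic,
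$$6\varepsilon_\ell\le\frac\kappa\pi(12\pi q^5)^{-\ell/2}. \tag{5}$$
In case (a), this concerns only $\ell=0$ and is immediate. In case (b), it suffices that $(\log\nu)^d/\nu\le\kappa^2(2d)^{-C_0d}$ for an absolute constant $C_0$. The left side decreases for $\nu\ge e^d$. At the smallest permitted $\nu$, we have $\log\nu\le(C+3)d^2\log(e/\kappa)$, so the inequality holds for large $C$.

In case (a), a large $C$ also ensures, for $1\le\ell\le d$,
$$30\gamma_\ell\le\kappa,\qquad\text{and hence}\qquad h\le\tfrac12,\quad \kappa^4\ge8000\ell^3h^8. \tag{6}$$

*Concentration.* Let $\bar m=n^{-1}\sum_t\mathbb E[F^{(t)}\mid\mathcal F_{t-1}]$. For the kernel statistic, we apply Bernstein's inequality for martingales (Freedman, 1975), with increments bounded by $2T^\ell$ and conditional variances bounded by $\beta_\ell T^\ell$. It gives
$$|\bar F-\bar m|\le\sqrt2\,\varepsilon_\ell+\tfrac43\varepsilon_\ell^2.$$
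The cone statistic takes values in an interval of length two, so the Azuma–Hoeffding inequality gives $|\bar F-\bar m|<|\tau_\ell|$.

Each bound fails with probability at most $2(\alpha/p)^{\ell+4}$. There are at most $p^{\ell+2}/\ell!$ triples $(i,j,S)$ at level $\ell$. Hence all bounds with $\ell\le d$ hold except with probability $2e\alpha^4p^{-2}\le\alpha$. We work on this event.

The bias in Lemma 3.6 is at most $\beta_\ell/\nu\le\varepsilon_\ell^2/4$, and $\varepsilon_\ell\le1$. Thus every kernel average satisfies
$$\Big|\bar F-\frac1n\sum_t\frac{2w^{(t)}}\pi\arcsin\rho^{(t)}_{ij\mid S}\Big|<3\varepsilon_\ell. \tag{7}$$

*False negatives.* Let $(i,j)\in G$ and $\ell\le d$. For the kernel statistic, (1), (5) and (7) give $\bar F>3\varepsilon_\ell$. For the cone statistic, (1), (6) and Lemma 3.7(a) give $\bar m\ge0$, so $\bar F>\tau_\ell$. The edge is retained in both cases.

*False positives.* Let $(i,j)\notin G$. All true neighbors of $i$ are retained. Unless the pair is deleted earlier, the algorithm therefore tests it with $S=\mathrm{adj}_i(G)$, for which every $\rho^{(t)}_{ij\mid S}$ vanishes. For the kernel statistic, (7) gives $\bar F<\tau_\ell$. For the cone statistic, Lemma 3.7(b,c) and (6) give
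$$\bar m\le-16q(q+1)h^2\cdot\tfrac16h^{9(\ell-1)}\le-\tfrac83q(q+1)\nu^{-1/2}\le-2|\tau_\ell|.$$
Again $\bar F<\tau_\ell$. Hence $\hat G=G$ by the end of level $d$, and no higher level is run. ∎

## 4 Lower Bounds

The *minimax error* of a class of processes is $\inf_{\hat G}\sup\Pr(\hat G\ne G)$, where the supremum is over the class. All bounds in this section hold already for independent batches. The proofs are in Appendix E.

First, total positivity cannot be replaced by stability of the signs.

**Theorem 4.1.** *Let $M<d<p$. Consider arbitrary precision matrices supported on a common graph of maximum degree at most $d$. Require each edge to have a partial correlation of constant sign and of magnitude at least $1/2$. For every $n$, the minimax error is at least $1/2$.*

Second, one observation per distribution is not enough under MTP$_2$.

**Theorem 4.2.** *Let $M=1$, $d\ge2$ and $\kappa\le1/25$. For every $n$, the minimax error under Conditions 3.1 and 3.2 is at least $1/2$.*

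Third, the exponent of $1/\kappa$ for pairs must grow linearly with the degree.

**Theorem 4.3.** *Let $M=2$ and $3\le d<p$. There is $c_d>0$ such that, if $\kappa\le c_d$ and*
$$n\le c_d\,\kappa^{-(d-2)/9}\log p,$$
*then the minimax error under Conditions 3.1 and 3.2 is at least $1/3$.*

For fixed $d\ge3$ and small $\kappa$, the results can be summarized as follows.

| Model | Batch size | Number of batches needed |
|---|---|---|
| Stable signs, without MTP$_2$ | $M<d$ | no number suffices |
| MTP$_2$ | $M=1$ | no number suffices |
| MTP$_2$ | $M=2$ | $\kappa^{-\Theta(d)}\log p$ |
| MTP$_2$ | $M=3$ | $\kappa^{-2+o(1)}\log p$ |

## 5 Discussion

Total positivity lowers the number of identically distributed observations needed for structure recovery from at least $d$ to exactly two. This is the same number at which the MTP$_2$ MLE begins to exist. With three observations, arbitrary changes of the parameters cost only logarithmic factors for fixed $d$.

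The results are theoretical, and we report no experiments. The constants grow rapidly with $d$, and the batch boundaries must be known. We determine the exponent for pairs only up to a constant factor, and we do not claim that the logarithmic power for triples is optimal. The constant $C(\kappa)$ in Theorem 3.4 is not explicit. It remains open whether nearly quadratic time and the rate of Theorem 3.3(b) can be achieved together.

## A Proof of Lemma 3.5

Let $\delta$ be the largest number such that $W_B\succeq\delta\Sigma_B$ for all two-element sets $B\subseteq A$. Almost surely $\delta>0$. By (2), every M-matrix $K$ is a sum of matrices $vv^T$ in which $v$ has at most two nonzero entries. Therefore
$$\mathrm{tr}(KW)\ge\delta\,\mathrm{tr}(K\Sigma_A). \tag{8}$$
The strictly convex objective in (4) thus has compact sublevel sets and a unique minimizer $\hat K=\Gamma^{-1}$.

We now use the optimality conditions, as do Soloff et al. (2020). The matrices $\hat K+s\Omega$ are feasible for $s\ge0$. Differentiating at $s=0$ gives $\mathrm{tr}(\Omega\Gamma)\le Q$, which implies $\Gamma\preceq Q\Sigma_A$. Differentiating along $s\hat K$ at $s=1$ gives $\mathrm{tr}(\hat KW)=q$. By (8), $\mathrm{tr}(\hat K\Sigma_A)\le q/\delta$, so $\Sigma_A\preceq(q/\delta)\Gamma$.

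Each matrix $\Sigma_B^{-1/2}W_B\Sigma_B^{-1/2}$ is a standard $2\times2$ Wishart matrix with two degrees of freedom. Both diagonal entries of its inverse have law $1/\chi_1^2$. Its smallest eigenvalue is therefore below $x$ with probability at most $2\Pr(\chi_1^2<2x)\le4\sqrt{x/\pi}$. Taking $x=1/(6q^4)$ and summing over at most $q^2/2$ sets gives $\Pr(\delta<x)\le2/\sqrt{6\pi}<1/2$. ∎

## B Proof of Lemma 3.6

The case $\ell=0$ is immediate, with $w=1$. Otherwise we use the Fourier analysis of the sinc kernel that is classical in density estimation (Davis, 1977).

Condition on $Z$, and write $R=(R_i,R_j)$. If $Y$ had covariance $\Gamma$, then $U$ would be standard normal and independent of $R$. Lemma 3.5 and the monotonicity of Schur complements therefore give
$$\mathrm{Cov}(U\mid R)\succeq I/Q.$$
Let $\varphi$ be the density of $U$, and let $m(x)=\varphi(x)\,\mathbb E[\mathrm{sign}(R_iR_j)\mid U=x]$. This function is continuous and integrable. Since $U=0$ means $Y_S=0$ and $R=(Y_i,Y_j)$,
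$$m(0)=\tfrac2\pi\varphi(0)\arcsin\rho_{ij\mid S}.$$
By conditioning on $R$, we see that its Fourier transform $\hat m(u)=\mathbb E[\mathrm{sign}(R_iR_j)e^{\mathrm iu\cdot U}]$ satisfies $|\hat m(u)|\le e^{-|u|^2/(2Q)}$. Also,
$$m(0)=(2\pi)^{-\ell}\int_{\mathbb R^\ell}\hat m,\qquad \mathbb E[F\mid Z]=(2\pi)^{-\ell}\int_{[-T,T]^\ell}\hat m.$$
Using $T^2/(4Q)+Q/4\ge T/2$, we obtain
$$|\mathbb E[F\mid Z]-m(0)|\le(Q/\pi)^{\ell/2}e^{-T^2/(4Q)}\le Q^{\ell/2}e^{Q/4}e^{-T/2}.$$
A gamma integral gives $\mathbb E[Q^{\ell/2}e^{Q/4}]\le2^{q+\ell}(q+\ell/2)^{\ell/2}\le\beta_\ell$. This proves the bias bound with $w=\mathbb E\varphi(0)$.

With probability at least $1/2$, Lemma 3.5 gives $\mathrm{Cov}(U)\preceq6q^5I$, so that $\varphi(0)\ge(12\pi q^5)^{-\ell/2}$. This is the lower bound on $w$. The remaining claims follow from $\sup\varphi\le Q^{\ell/2}$ and $\sup|k_T|=\int k_T^2=(T/\pi)^\ell$. ∎

## C Proof of Lemma 3.7

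Use polar coordinates for $X_o$. By rotation invariance, $(Z_A,Y_{A\setminus o})$ has density proportional to
$$Z_o\mathbf 1\{Z_o>0\}\exp\big(-\tfrac12Z^T\Omega Z-\tfrac12Y^T\Omega Y\big),\qquad Y_o=0. \tag{9}$$
Thus $Y$ is independent of $Z$, and has law $\mathcal N(0,\Sigma_A)$ conditioned on $Y_o=0$. Given $Z$ and all $|Y_a|$, the signs $\sigma_a=\mathrm{sign}(Y_a)$, $a\ne o$, form a zero-field Ising model with couplings
$$J_{ab}=|\Omega_{ab}||Y_a||Y_b|\ge0.$$
This representation is well known; see Lupu and Werner (2016). The event $E$ is determined by the conditioning variables.

**(a)** By Griffiths' inequality (Kelly and Sherman, 1968), pair correlations in such a model are nondecreasing in every coupling. The conditional mean of $\sigma_i\sigma_j$ is therefore at least
$$\tanh J_{ij}=\tanh(\rho_{ij\mid S}\,\xi_i\xi_j),\qquad \xi_a=\sqrt{\Omega_{aa}}\,|Y_a|.$$
Given $Z$ and the other coordinates of $Y$, the variable $\xi_i$ is the absolute value of a Gaussian with variance one. It is below $1/4$ with probability at most $1/5$. The event $E$ is increasing in $\xi_i$, so $\Pr(\xi_i<1/4,\,E)\le\Pr(E)/5$. The same holds for $j$. Hence
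$$\mu\ge\tfrac35\tanh(\rho_{ij\mid S}/16)\Pr(E)\ge\rho_{ij\mid S}\Pr(E)/30.$$

**(b)** Now $J_{ij}=0$. Put $H_a=\sum_{k\in S}J_{ak}$. If we also condition on the signs in $S$, then $\sigma_i$ and $\sigma_j$ are independent, with means at most $H_i$ and $H_j$ in absolute value. Thus $\mu\le\mathbb E[H_iH_j\mathbf 1_E]$.

Let $Q=\mathrm{tr}(X_A\Omega X_A^T)\sim\chi^2_{2q}$. Because $\Omega$ is an M-matrix,
$$Q=r^T\Omega r+\sum_{a<b}|\Omega_{ab}|r_ar_b\Big|\frac{X_a}{r_a}-\frac{X_b}{r_b}\Big|^2\ \ge\ \sum_{a<b}|\Omega_{ab}|r_ar_b(y_a-y_b)^2.$$
On $E$, for $a\in\{i,j\}$ and $k\in S$, we have $y_ay_k\le hy_a^2\le4h(y_a-y_k)^2$. Since $J_{ak}=|\Omega_{ak}|r_ar_ky_ay_k$, it follows that $H_i+H_j\le4hQ$. So $H_iH_j\le4h^2Q^2$ on $E$.

The event $E$ depends only on $X_A/\sqrt Q$, which is independent of $Q$. The claim follows from $\mathbb EQ^2=4q(q+1)$.

**(c)** Positive rescaling of the columns leaves $E$ unchanged, so assume that $\Theta$ has unit diagonal. Put $s_a=\sqrt{\Sigma_{aa}}\ge1$ and $s=\max_{k\in S}s_k$. If $\rho_{ab}\ge\kappa$, then $(\Theta\Sigma)_{ab}=0$ gives
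$$s_as_b\ge\Sigma_{ab}=\sum_{c\ne a}\rho_{ac}\Sigma_{cb}\ge\kappa s_b^2.$$
All nodes of $S$ are adjacent to $i$, so $s_k\ge\kappa^2s$ for $k\in S$. Applying (3) along the path $o-i-k$ gives $\mathrm{Var}(Y_k)\le4\kappa^{-4}$. We consider three events.

*First,* let $E_1$ be the event that $s_k/(20\ell)\le|Z_k|\le20\ell s_k$ for all $k\in S$. Under $\mathcal N(0,\Sigma_A)$, its complement has probability at most $0.08$, by the Gaussian density bound and Markov's inequality. By (9) and Cauchy–Schwarz, $\Pr(E_1^c)\le\sqrt{0.08\,\pi/2}<1/2$.

*Second,* let $E_2$ be the event that $|Y_k|\le\eta:=h\kappa^2/(2000\ell^3)$ for all $k\in S$. It is independent of $E_1$. For a centered Gaussian vector, the probability of a symmetric box is at least the product of the marginal probabilities (Šidák, 1967). Hence $\Pr(E_2)\ge(\eta\kappa^2/4)^{\ell-1}$.

*Third,* condition on the columns in $S$. Since $\Omega_{ij}=0$,
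$$\sqrt{\Omega_{aa}}\,X_a=\sum_{k\in S}\frac{|\Omega_{ak}|}{\sqrt{\Omega_{aa}}}X_k+\zeta_a\qquad(a=i,j),$$
with independent $\zeta_a\sim\mathcal N(0,I_2)$. By (1), each coefficient is at most $\sqrt{\Omega_{kk}}\le1$. For each $a$, the bounds $\xi_a\ge1/4$ and $|\zeta_a|\le2$ hold together with probability at least $4/5-e^{-2}$. So the event $E_3$ that
$$\min(y_i,y_j)\ge\frac1{4(2+\sum_{k\in S}r_k)}$$
has conditional probability at least $1/3$.

On $E_1\cap E_2\cap E_3$, we have $2+\sum_kr_k\le23\ell^2s$. For every $k\in S$, it follows that
$$y_k\le\frac{20\ell\eta}{\kappa^2s}=\frac h{100\ell^2s}\le h\min(y_i,y_j).$$
Thus $E$ occurs. Multiplying the three probability bounds proves the claim. ∎

## D Proof of Theorem 3.4

We use greedy selection followed by pruning, as in Bresler (2015) and Kelner et al. (2020). The new difficulty is that the kernel gives the batches unknown weights that depend on $S$. We therefore construct a test that certifies progress in at least half of the batches, whatever those weights are.

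**A test function.** Let $g:[0,1]\to[0,1]$ be continuous, with $g=1$ on $[0,\kappa/2]$ and $g=0$ on $[\kappa,1]$. Take two observations of a centered Gaussian pair with correlation $\rho\in[0,1)$. In polar coordinates, the angle $\theta\in[0,\pi]$ between the two columns has density $(1-\rho^2)\Psi(\rho\cos\theta)$, where
$$\Psi(x)=\frac1\pi\int_0^\infty\!\!\int_0^\infty uv\,e^{-(u^2+v^2)/2+xuv}\,du\,dv.$$
The function $\Psi$ is smooth on $(-1,1)$, and all its derivatives at zero are positive. For a smooth probability density $\chi$ supported near zero, integration by parts gives
$$\mathbb E_\rho\big[(-1)^m\sin\theta\;\chi^{(m)}(\cos\theta)\big]=(1-\rho^2)\rho^m\int\chi(x)\Psi^{(m)}(\rho x)\,dx.$$
As the support shrinks, this tends to $(1-\rho^2)\rho^m\Psi^{(m)}(0)$ uniformly in $\rho$. Now approximate the continuous function $g(\rho)/(1-\rho^2)$ by polynomials. For each $\epsilon>0$, we obtain a bounded function $f$ with $\sup_\rho|\mathbb E_\rho f(\theta)-g(\rho)|\le\epsilon$.

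**The test.** Let $D=\lceil1+16\kappa^{-2}\log(e/\kappa)\rceil$ and $|S|\le D$. Compute $\Gamma$ from the first two rows. Compute $(R,U)$ from the third row and $(R',U')$ from the fourth. Let $\theta$ be the angle between $(R_i,R_i')$ and $(R_j,R_j')$, and put
$$F=f(\theta)\,k_T(U)\,k_T(U'),$$
where $T$ is now a constant. Appendix B, applied in dimension $2\ell$, gives
$$\big|\mathbb EF-w\,\mathbb E_{\rho_{ij\mid S}}f\big|\le\|f\|_\infty\,\mathbb E[Q^\ell e^{Q/4}]\,e^{-T/2},\qquad w=\mathbb E[\varphi(0)^2].$$
It also gives $w\in[w_-,w_+]$ for positive constants $w_\pm$ depending only on $D$.

Choose $\epsilon$, then $f$, then $T$, all depending only on $\kappa$, so that $|\mathbb EF-wg(\rho_{ij\mid S})|\le w_-/10$. The statistic is bounded in terms of $\kappa$. By Azuma–Hoeffding and a union bound, with probability at least $1-\alpha/2$,
$$\Big|\bar F-\frac1n\sum_tw^{(t)}g(\rho^{(t)}_{ij\mid S})\Big|\le\frac{w_-}5\qquad\text{for all }i,j\text{ and }|S|\le D.$$
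Say that $j$ is *accepted given* $S$ if $\bar F\le w_-/4$. By (1), neighbors of $i$ are always accepted. Conversely, acceptance implies that $\rho^{(t)}_{ij\mid S}>\kappa/2$ in more than half of the batches.

**Initialization.** Fix $i$ and define
$$\Phi(S)=\frac1n\sum_t\log\big(\Theta^{(t)}_{ii}\,\mathrm{Var}_t(X_i\mid X_S)\big)\ge0.$$
Let $j_0$ minimize the batch average of $\log\big(\det W_{\{i,j\}}/(W_{ii}W_{jj})\big)$ over $j\ne i$, where $W$ is the Gram matrix from the first two rows.

This statistic equals $\log(1-\rho_{ij\mid\emptyset}^2)$ plus a signed sum of four logarithms of $\chi_1^2$ or $\chi_2^2$ variables. That sum has a universal mean. By Hölder's inequality, its moment generating function is uniformly bounded near zero. A Chernoff bound shows that, with probability at least $1-\alpha/2$, its average is within one of its mean for every pair. Hence $\Phi(\{j_0\})\le\min_j\Phi(\{j\})+2$.

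If $i$ has a neighbor, (3) bounds this minimum by $2\log(1/\kappa)$. Otherwise $\Phi=0$. In both cases $\Phi(\{j_0\})\le2\log(e/\kappa)$.

**Selection and pruning.** Starting from $S=\{j_0\}$, add accepted nodes one at a time until none remains. Each addition lowers $\Phi$ by
$$-\frac1n\sum_t\log\big(1-(\rho^{(t)}_{ij\mid S})^2\big)\ge\kappa^2/8.$$
Thus $|S|\le D$ throughout, and the final set contains $\mathrm{adj}_i(G)$. Return those $j\in S$ that are accepted given $S\setminus\{j\}$. Every neighbor is returned. No other node is returned, since its partial correlation vanishes in every batch. Over all $i$, this uses $O(Dp^2)$ averages. Aborting if $|S|$ exceeds $D$ makes this count unconditional. ∎

## E Proofs of the Lower Bounds

In each construction, the random parameters are drawn independently for each batch. Unused nodes are independent standard normal variables.

### E.1 Proof of Theorem 4.1

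Let $|S|=M$, and let $L$ be uniform on $[1,2]^M$. Given $L$, generate each observation by
$$X_S\sim\mathcal N(0,\Lambda^2I),\qquad X_i=L^TX_S+Y_i,\qquad X_j=Y_j.$$
Here $(Y_i,Y_j)$ is an independent standard Gaussian pair with correlation $r\in\{0,3/4\}$. The precision matrix has quadratic form
$$\frac{(x_i-L^Tx_S)^2-2r(x_i-L^Tx_S)x_j+x_j^2}{1-r^2}+\frac{|x_S|^2}{\Lambda^2}.$$
As $\Lambda\to\infty$, uniformly in $L$ and for distinct $k,k'\in S$,
$$\rho_{ik}\to1,\qquad\rho_{kk'}\to-1,\qquad\rho_{ij}\to r,\qquad\rho_{jk}\to-r.$$
For $r=0$, node $j$ is isolated. So for large $\Lambda$, the two values of $r$ give admissible processes with different graphs of degree at most $M+1\le d$.

In a batch, $X_S$ is an invertible $M\times M$ matrix, and column $i$ equals $X_S(L+X_S^{-1}Y_i)$. The shift $X_S^{-1}Y_i$ tends to zero in probability, and $L$ has a density and is independent of $(X_S,Y)$. The batch is therefore within $o(1)$ in total variation of $(X_S,X_SL,Y_j)$, whose law does not depend on $r$. For fixed $n$, the two data distributions become indistinguishable as $\Lambda\to\infty$. ∎

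### E.2 Proof of Theorem 4.2

We first find two models with the same sign distribution. In the first, $Y$ has unit variances and is Markov on the path $i-k-j$. Its correlations for $(ik,jk,ij)$ are $(r,r,r^2)$, with $r$ uniform on $\{1/2,\sqrt3/2\}$. In the second, they are fixed at $(2^{-1/2},2^{-1/2},c)$, where
$$c=\sin\big(\tfrac12\arcsin\tfrac14+\tfrac12\arcsin\tfrac34\big)=0.523\ldots$$
The path edges have strength $r/\sqrt{1+r^2}>0.4$. The second model is a triangle with $\rho_{ij}=2c-1>1/25$ and $\rho_{ik}=\rho_{jk}=\sqrt{(1-c)/(1+c)}>1/2$. Both models are admissible.

The law of three globally symmetric signs is determined by their pairwise correlations. By the arcsine formula, these agree in the two models.

Now observe $X_a=e^{\Lambda V_a}Y_a$, where the parameters $V_a$ are independent and uniform on $[0,1]$. This rescaling preserves all partial correlations. Given $Y$, the law of $\log|X_a|$ is within $|\log|Y_a||/\Lambda$ in total variation of the uniform law on $[0,\Lambda]$. By bounded convergence, $X$ is within $o(1)$ of $(e^{\Lambda V_a}\mathrm{sign}\,Y_a)_a$, which has the same law in both models. Let $\Lambda\to\infty$ with $n$ fixed. ∎

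### E.3 Proof of Theorem 4.3

Put $m=d-2$. Constants $c,C$ below depend only on $d$.

**Step 1: two mixtures with the same law.** Let $|S|=m$ and $P=I-\mathbf 1\mathbf 1^T/(2m)$. For parameters $B\in(0,1)$, $a\in\mathbb R^m$ and $V\ge0$, define a Gaussian vector by
$$Y_S=\sqrt B\,P^{-1/2}\xi,\qquad Y_v=a^TY_S+\sqrt V\,\zeta+\zeta_v\quad(v=i,j).$$
Here $\xi\in\mathbb R^m$, $\zeta$, $\zeta_i$ and $\zeta_j$ are independent standard normals. Put $a_0=\mathbf 1/(8m)$ and $\eta=\kappa^{1/4}$, and draw $B\sim\mathrm{Beta}(m/4,m/4)$. Consider two priors:

- Prior 0 has $V=0$ and $a=a_0+\eta\sqrt{(1-B)/B}\,P^{1/2}g$, with independent $g\sim\mathcal N(0,I_m)$.
- Prior 1 has $a=a_0$ and independent $V\sim\eta^2\chi^2_{m/2}$.

Under prior 0,
$$(a-a_0)^TY_S=\eta\sqrt{(1-B)|\xi|^2}\;\frac{g^T\xi}{|\xi|}.$$
The last factor is standard normal and independent of $(B,\xi)$. By the beta–gamma identity, $B|\xi|^2$ and $(1-B)|\xi|^2$ are independent $\chi^2_{m/2}$ variables. They are also independent of $\xi/|\xi|$. Since $Y_S$ is a function of $B|\xi|^2$ and $\xi/|\xi|$, one observation of $Y$ has exactly the same law under both priors.

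**Step 2: restriction to admissible parameters.** Condition both priors on
$$B\ge\kappa^{4/9},\qquad\|a-a_0\|_\infty\le1/(16m),$$
and prior 1 also on $2\kappa\le V\le1$. We have $\Pr(B<\kappa^{4/9})\le C\kappa^{m/9}$, and $\Pr(V<2\kappa)\le C\kappa^{m/8}$ under prior 1. When $B\ge\kappa^{4/9}$, we have $\|a-a_0\|_\infty\le\kappa^{1/36}|g|$. The other excluded events therefore have probability smaller than any power of $\kappa$ as $\kappa\to0$. So the two laws of $Y$ remain within $C\kappa^{m/9}$ in total variation.

The precision matrix $K$ of $Y$ is given by
$$K_{ii}=K_{jj}=\frac{1+V}{1+2V},\quad K_{ij}=\frac{-V}{1+2V},\quad K_{Si}=K_{Sj}=\frac{-a}{1+2V},\quad K_S=\frac PB+\frac{2aa^T}{1+2V}.$$
Within $S$, its off-diagonal entries are at most $-1/(4mB)$. Its row sums are at least $1/(8B)$ on $S$ and at least $1/4$ at $i$ and $j$.

Add a node $o$ with independent $X_o\sim\mathcal N(0,\Lambda^2)$, where $\Lambda\ge1$. For $v\in S\cup\{i,j\}$, put
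$$X_v=D_v(X_o+Y_v),$$
where the parameters $D_v$ are independent and uniform on $[1,2]$. Before the rescaling by $D$, the precision matrix is $K$ bordered by $-K\mathbf 1$, with corner entry $\mathbf 1^TK\mathbf 1+\Lambda^{-2}$. Its diagonal entries are at most $C/B$. Its off-diagonal entries other than $(i,j)$ are at most $-c$.

The corresponding partial correlations are thus at least $cB$, which exceeds $\kappa$ for small $\kappa$. Also, $\rho_{ij}=V/(1+V)$ is zero under prior 0 and at least $\kappa$ under prior 1. Both priors are therefore admissible. Their graphs are the clique on $d+1$ nodes without and with the edge $(i,j)$.

**Step 3: a pair reveals only one observation of $Y$.** In a batch of size two, rotate the plane so that $X_o=(r_o,0)$. Then $X_v=D_v(r_o+Z_v,Y_v)$. Given the parameters, $Z$ and $Y$ are independent copies of the vector in Step 1, and are independent of $X_o$. With $\lambda_v=1+Z_v/r_o$,
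$$X_v=D_v\lambda_v\,(r_o,\;Y_v/\lambda_v).$$
As $\Lambda\to\infty$, each $\lambda_v\to1$ in probability. Given $(B,a,V,X_o,Z)$, the pair $(D,Y)$ has a density, and dilations act continuously on $L^1$. By bounded convergence, replacing every $\lambda_v$ by one changes the batch law by $o(1)$ in total variation.

After this replacement, the batch is a randomized function of $Y$ that is the same for both priors. For large $\Lambda$, the two batch laws $P_0,P_1$ thus have total variation distance at most $\delta=C\kappa^{m/9}$. We take $\kappa$ small enough that $\delta\le1/2$.

**Step 4: many copies.** Form $L=\lfloor p/(d+1)\rfloor$ independent blocks of nodes. Assign to each block one of the two priors by a fair coin, fixed across batches. By coupling, $P_0^{\otimes n}$ and $P_1^{\otimes n}$ have overlap at least $(1-\delta)^n\ge e^{-2\delta n}$. Any estimator therefore identifies all coins with probability at most
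$$\big(1-\tfrac12e^{-2\delta n}\big)^L\le\exp\big(-\tfrac12Le^{-2\delta n}\big).$$
Suppose that $2\delta n\le c\log p$ with $c\le1$. Since $L\ge\max\{1,p/(2d+2)\}$, we have $Le^{-2\delta n}\ge(2d+2)^{-c}$. For small $c$, this is at least $0.9$. The success probability is then at most $e^{-0.45}<2/3$. ∎
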